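# THE CRITICAL POPULATION SIZE OF A MUTATION–SELECTION ALGORITHM IS EXPONENTIAL FOR A UNIFORMLY RANDOM FITNESS FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rigal and Truffet introduced a genetic algorithm in which only the selection pressure varies with time. They proved that it converges to the global maxima when the population size $\mu$ equals 1 or exceeds a critical value $\mu^*$, and they asked for the value of $\mu^*$. In this paper we study this question for a fitness function on $\{0,1\}^L$ with independent values, uniform on $(0,1)$. We prove that there is a constant $C$ such that, for every $\theta>0$, each of the following holds with probability tending to 1 as $L\to\infty$: (i) for any given $\mu$ between $L^C$ and $2^{(1/5-\theta)L}$, the limit set of the algorithm does not contain the global maximum, and (ii) $\mu^*$ lies between $2^{(1/5-\theta)L}$ and $2^{(2/3+\theta)L}$. Population sizes between 2 and $L^C$ are not covered. The proofs combine Freidlin–Wentzell graphs, Edmonds' branching procedure, and first-passage percolation on the hypercube.

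*Keywords:* Freidlin–Wentzell theory; genetic algorithm; critical population size; random fitness landscape

2020 Mathematics Subject Classification: Primary 60F10; Secondary 60J10, 60K35, 92D15

## 1. Introduction

We consider the maximization of a positive fitness function $f$ on $E=\{0,1\}^L$ by a population of $\mu$ individuals which undergo mutation and selection. When the selection pressure increases slowly, such an algorithm is a generalized simulated annealing in the sense of Trouvé [18]. It converges to the set $\mathcal W^*$ of minima of a virtual energy. The question is then how many individuals are needed for $\mathcal W^*$ to consist of global maxima of $f$. The works closest to ours are the following.

- In [3] and [4] Cerf discovered the critical population size, for algorithms with vanishing mutations. His argument compares the cost of leaving the maximum, which is linear in $\mu$, with the cost of reaching it, which is bounded.

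- In [8] François studied an exploration/selection algorithm for which the required population is controlled by the diameter of the exploration graph. Thus a small population can suffice for a suitably designed algorithm.

- In [15] Rigal and Truffet kept the mutation probability fixed and selected among both parents and children. They obtained convergence for $\mu\ge\mu^*$, with a bound on $\mu^*$ proportional to the number of local maxima and to the inverse of a fitness gap. They also obtained convergence for $\mu=1$. They asked for the value of $\mu^*$, and suggested that it could equal 1 for some functions.

- Functions with independent values form the house-of-cards model, which goes back to Kingman [12]. In [2] Brotto, Bunin, and Kurchan studied it when mutations are so rare that detailed balance holds. In [14] Martinsson related its geometry to first-passage site percolation.

In this paper we study the algorithm of [15] when the values of $f$ are independent and uniform on $(0,1)$. The bound of [15] then equals $4^{L+o(L)}$, and one might hope that it only reflects contrived examples. We prove that an exponential critical size is typical. For any given $\mu$ between $L^C$ and $2^{(1/5-\theta)L}$, the maximum lies outside $\mathcal W^*$ with probability tending to 1 (see Theorem 2). We also show that, with probability tending to 1, every $\mu\ge L^52^{2L/3}$ succeeds (see Theorem 3). Hence, on a typical function, one individual finds the maximum, a large population misses it, and a much larger population finds it again. The failure concerns exact optimization: the limit does have a nearly maximal fitness. Our constant $C$ is very large, and we prove nothing for $2\le\mu<L^C$.

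The cause is a lack of reversibility. A population can cross a valley by sending one explorer while the other individuals wait, which is known as stochastic tunnelling [11]. If the tunnel has $n$ interior sites and its ends differ by $\sigma$ in log-fitness, the costs of the two crossings differ by $(\mu+n)\sigma$, and not by $\mu\sigma$. Consequently, two equal peaks, joined to a slightly lower one by tunnels of different lengths, are not equivalent. Inversions of this kind are familiar away from detailed balance [13].

The difficulty is to exploit this effect inside a random landscape. It has order about $1/\mu$, whereas the virtual energy is a minimum over spanning trees on exponentially many vertices. We do not compute the virtual energy. We show that, whenever the maximum wins, a small trap can be built near it which wins instead. Such traps are numerous in a random landscape and cannot all win, so the maximum rarely wins.

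Sections 2 and 3 describe the algorithm and its virtual energy. Section 4 collects properties of the random function. Section 5 reduces the problem to a sparse set of sites and finds room for the trap, which is analyzed in Section 6. Theorem 2 is proved in Section 7 and Theorem 3 in Section 8.

## 2. The algorithm

The elements of $E$ are called *sites*. Two sites are neighbors if their Hamming distance is 1, and paths are self-avoiding. A population is a vector $X\in E^\mu$, and $[X]$ is the set of its sites. We write $\bar a=(a,\dots,a)$ for a uniform population.

Fix $p_{\mathrm m}\in(0,1)$. In one generation each individual independently produces, with probability $p_{\mathrm m}$, one child at a uniformly chosen neighbor. The next population consists of $\mu$ independent draws among the parents and the children, with probabilities proportional to $f^\ell$.

We call $\xi=-\ln f$ the *depth*. Multiplying $f$ by a constant does not change the algorithm, so we may replace the normalization $f\ge1$ of [15] by $\xi\ge0$. The *level* of a population is $\lambda(X)=\min_i\xi(X_i)$.

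A transition from $X$ to $Y$ is *admissible* if the sites of $[Y]\setminus[X]$ can be assigned to distinct individuals of $X$ which are their neighbors. By Lemma 2 of [15], its probability then has order $\exp(-\ell V(X,Y))$ as $\ell\to\infty$, where

$$V(X,Y)=\sum_{i=1}^\mu\big(\xi(Y_i)-\lambda(Y)\big)+\mu\big(\lambda(Y)-\lambda(X)\big)^+ .\tag{1}$$

Indeed, the minimum in that lemma is attained when no unnecessary child is born. Other transitions are impossible. Let $\mathcal W^*$ be the set of minima of the virtual energy associated with $V$.

**Theorem 1.** (Trouvé [18]; see Theorem 1 of [15].) *There is a constant $H_1$ such that, if $\ell(n)$ increases to infinity and $\sum_n\exp(-H_1\ell(n))=\infty$, then $\mathrm P(X_n\in\mathcal W^*)\to1$ from every initial population.*

For an injective $f$, let $x^*$ be its maximum point. We say that $\mu$ *succeeds* if $\mathcal W^*=\{\bar x^*\}$. The critical size $\mu^*$ is the least integer such that every $\mu\ge\mu^*$ succeeds. From now on $\mu\ge2$.

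## 3. The virtual energy

### 3.1. The routes

A *route* from $a$ to $b$ is a sequence of admissible transitions from $\bar a$ to $\bar b$. Its *support* $\Sigma$ is the set of sites which appear in it. This set is connected and contains $a$ and $b$. We write $\xi(\Sigma)$ for the sum of its depths, and $c(a,b)$ for the least cost of a route from $a$ to $b$.

The *weight* of a path of sites is the sum of the depths of its interior sites. Let $T(a,b)$ be the least weight of a path from $a$ to $b$, with $T(a,a)=0$.

**Lemma 1.** (a) *For every path $\gamma=(\gamma_0,\dots,\gamma_n)$ from $a$ to $b$,*

$$c(a,b)\le\sum_{0<i<n}\Big(\xi(\gamma_i)-\min_{j\le i}\xi(\gamma_j)\Big)+\mu\Big(\xi(b)-\min_\gamma\xi\Big).$$

*In particular, $c(a,b)\le T(a,b)+\mu\xi(b)$ and $c(a,x^*)\le T(a,x^*)$.*

(b) *The levels of a route of cost $v$ from $a$ to $b$ are at most $\xi(a)+v/\mu$. If they are at most $h$, then*

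$$v\ge\sum_{u\in\Sigma}(\xi(u)-h)^++\mu\Big(\xi(b)-\min_\Sigma\xi\Big).$$

(c) *Suppose that a route of cost $v$ from $a$ contains $y$. If the depth of $y$ is changed to 0, then $c(a,y)\le v$ for the new depths.*

*Proof.* For (a), one individual follows $\gamma$ while the others occupy the best site found so far, and the last transition leads to $\bar b$. This is the explorer of [3] and [15]. Part (b) follows from the two terms of (1). For (c), stop the route just before $y$ first appears and pass to $\bar y$, which costs nothing. ∎

### 3.2. The trees

Let $z\in S\subseteq E$. A *$z$-tree* on $S$ gives each $a\in S\setminus\{z\}$ one arrow $a\to b$, with $b\in S$, in such a way that the arrows lead from every site to $z$. Let $W_S(z)$ be the least total $c$-cost of a $z$-tree on $S$, and let $W=W_E$. The routes which define $c$ are never restricted to $S$.

Every population passes to a uniform population at no cost. Hence the reduction of Freidlin and Wentzell applies (see Lemmas 4.1 and 4.3 in Chapter 6 of [9], and Section 5 of [15]). For injective $f$ it gives

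$$\mathcal W^*=\{\bar z: z\text{ minimizes }W\}.$$

The *altitude* of an arrow $a\to b$ is $W_S(a)+c(a,b)$. The next lemma is the standard max-balance property (compare [16]).

**Lemma 2.** *For $\varnothing\ne A\subsetneq S$, the least altitude of an arrow leaving $A$ equals the least altitude of an arrow entering $A$. If $a\to b$ has altitude at most $\phi$, then a chain of arrows of altitudes at most $\phi$ leads from $b$ to $a$.*

*Proof.* By the tree formula [9], the invariant measure of the process on $S$ with rates $e^{-\ell c}$ is proportional to $e^{-\ell W_S+O(1)}$. Equate the stationary flows into and out of $A$, and let $\ell\to\infty$. For the second claim, take for $A$ the set reached from $b$ by such chains. ∎

### 3.3. Edmonds' procedure

We use the following form of the procedure of [6], which has also served in the study of stochastic stability [17]. Initially the *blocks* are the singletons, and $r(a)=0$ for all $a$. To *process* a block $\Gamma$, increase all the $r(a)$, $a\in\Gamma$, by the same amount until $r(a)=c(a,b)$ for some $a\in\Gamma$ and $b\notin\Gamma$, and select one such arrow. When the arrows selected by some current blocks form a circuit, merge these blocks into a new, unprocessed block.

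Suppose that a root $z$ is never processed. Edmonds' theorem states that, once all the other blocks are processed, the selected arrows contain an optimal $z$-tree. This holds for any order of processing and any resolution of ties.

Without a root, the procedure ends with the single block $S$. At most $2|S|$ blocks have then been formed, and any two are nested or disjoint. For a block $\Gamma\ne S$, let $r_\Gamma$ be the function $r$ on $\Gamma$ just after $\Gamma$ is processed. It increases with $\Gamma$, and

$$r_\Gamma(a)\le c(a,b)\qquad\text{for all }a\in\Gamma,\ b\in S\setminus\Gamma.\tag{2}$$

## 4. The random fitness function

Let the values of $f$ be independent and uniform on $(0,1)$. The depths are then independent exponential variables with mean 1. 'With high probability' means with probability tending to 1 as $L\to\infty$, and $L$ is always assumed large.

### 4.1. The scales

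In Sections 4–7 and in the appendices we fix a sequence $\mu=\mu(L)$ with $L^C\le\mu\le2^{L/5}$. We set

$$\delta=L^{-3},\quad B=L^2,\quad t=L^{20}/\mu,\quad M=L^{26},\quad\eta=3tM,$$

$$k=4\lceil\ln^2L\rceil,\quad\zeta=A_0\frac{\ln L}{L},\quad\rho=L^{-1/5},\quad\kappa=L^{-1/6}.$$

The absolute constant $A_0$ comes from Lemma 5, and $C$ is sufficiently large in terms of $A_0$. Thus $\eta\ll\delta$ and $k\delta\ll\zeta\ll\rho\ll\kappa$.

A site is a *stone* if its depth is at most $t$. From now on $S$ denotes the set of stones. A site is *light* if its depth is at most $2\delta$, and *heavy* otherwise. A depth function is *tame* if it is bounded by $2L$ and every connected set of light sites has at most $L$ elements. In that case,

$$\text{a connected set with $n$ heavy sites has at most $(n+1)(L^2+1)$ sites.}\tag{3}$$

There are at most $2^L(eL)^n$ connected sets of size $n$. It follows that, with high probability, $\xi$ is tame. With high probability we also have $\max\xi\le L$, so that $T\le B$, and

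$$L^2\le|S|\le|\{\xi\le3t\}|\le6t\,2^L.$$

We work on these events without further mention.

**Lemma 3.** *For a tame depth function, an optimal route between two stones $a$ and $b$ has cost at most $2L^{20}$, levels at most $3t$, and a support $\Sigma$ of at most $M$ sites. Moreover,*

$$c(a,b)\ge\xi(\Sigma)-\eta+\mu\Big(\xi(b)-\min_\Sigma\xi\Big)\ge T(a,b)-\eta.\tag{4}$$

*Proof.* Lemma 1 bounds the cost and the levels. Each heavy site of $\Sigma$ contributes at least $\delta$ to the cost, so (3) gives $|\Sigma|\le M$. Now apply Lemma 1(b) with $h=3t$. ∎

### 4.2. The balls

For a nonempty $U\subseteq E$ and $r:U\to\delta\mathbb Z\cap[-L^{21},L^{21}]$, let

$$Z(U,r)=U\cup\{b:T(a,b)\le r(a)\text{ for some }a\in U\}.$$

**Lemma 4.** *With high probability, for all such $U$ and $r$ and for $p\in\{t,\delta/\mu\}$, the set $Z=Z(U,r)$ satisfies*

$$\tfrac14p|Z|-L^2|U|\le|\{b\in Z:\xi(b)\le p\}|\le2p|Z|+L^2|U|,\tag{5}$$

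$$|Z(U,r+\delta)|\le2L^3|Z|.\tag{6}$$

*Proof.* Fix $U$ and $r$. Reveal the depths in $U$, and then those of the other sites in increasing order of $\min_a(T(a,\cdot)-r(a))$, as in Dijkstra's algorithm (compare [14]). The next site is always determined by the depths already revealed. Hence the revealed sequence is independent and exponential, and $Z$ is an initial segment of it.

By Chernoff's bounds, (5) fails for an initial segment of given length with probability at most $2\exp(-L^2|U|/4)$. There are $2^L$ lengths, and at most $(2^L\cdot3L^{24})^j$ pairs $(U,r)$ with $|U|=j$. A union bound proves (5).

Let $b\in Z(U,r+\delta)\setminus Z$, and take a path from some $a\in U$ to $b$ of weight at most $r(a)+\delta$. Let $v$ be the last site of the path which equals $a$ or is reached with weight at most $r(a)$. Then $v\in Z$, and the sites strictly between $v$ and $b$ are light. By tameness, each $v$ accounts for at most $L+L^3$ sites $b$. This proves (6). ∎

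### 4.3. The neighborhood of a given site

**Lemma 5.** *There is an absolute constant $A_0$ such that, for any given site $y$, the following hold with high probability.*

(a) *The sites at distance 1 or 2 from $y$ are heavy.*

(b) *Every path from $y$ of weight at most $3\zeta$ has at most $k/4$ edges.*

(c) *There are at least $L^{69}$ sites $g\ne y$ such that $T(y,g)+\xi(g)\le\zeta$ and a path realizing $T(y,g)$ changes none of the first $k+2$ coordinates.*

(d) *Any two sites within distance $2k$ of $y$ are joined by a path of weight at most $\rho$ whose interior sites are heavy and different from $y$.*

(e) *For every site $v$, at most $L^{3A_0+4}$ sites $u$ satisfy $T(v,u)\le3\zeta$.*

*Proof.* See Appendix A.

## 5. The set of stones

### 5.1. Only the stones matter

**Proposition 1.** *With high probability, every site $a$ with $W(a)\le\min W+2B$ is a stone.*

*Proof.* We first show that no long chain of nearby stones has almost constant depth. We then show that a counterexample would produce such a chain.

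Condition on $S$ and on the depths outside $S$. The depths of the stones remain independent. Define $T^\circ$ like $T$, but with the depths of the stones replaced by 0. By (3), $T^\circ\le T\le T^\circ+\eta$. For a stone $v$, let $r^\circ(v)$ be the $T^\circ$-distance to its $L^2$th nearest stone. *Link* $v$ to the stone $v'$ if

$$T^\circ(v,v')\le r^\circ(v)+2\delta/3.$$

The links are determined by the conditioning.

On the event of Lemma 4, each stone has at most $L^9$ outgoing links. Indeed, let $r$ be the largest multiple of $\delta$ for which $Z(\{v\},r)$ contains fewer than $L^2$ stones. By (5), this set has at most $8L^2/t$ sites. Since $r^\circ(v)\le r+\delta$, the links from $v$ end in $Z(\{v\},r+2\delta)$. By (6) and (5), this set contains at most $64L^8+L^2$ stones.

Choose $\lfloor L^{10}/2\rfloor$ consecutive *bands* $(h-w,h]$ of width $w=tL^{-10}$ in $[t/2,t]$. The depth of a stone falls in a given band with conditional probability at most $2L^{-10}$. So the expected number of self-avoiding chains of $L$ links lying in a single band is at most $L^{10}2^L(2/L)^L$. With high probability there is no such chain.

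Let $S_0=\{\xi\le t/4\}$ and $d(v)=\min_{u\in S_0}T(v,u)$. Each stone belongs to $S_0$ with conditional probability at least $1/4$. Thus, with high probability, $d(v)\le r^\circ(v)+\eta$ for every stone $v$.

Now suppose that the proposition fails, and set

$$G(h)=\min\{W(a)+d(a):\xi(a)>h\}.$$

This function is nondecreasing, and $\min W\le G(t/2)\le G(t)\le\min W+3B$. Hence some band satisfies $G(h)-G(h-w)\le\delta/2$.

Let $a$ attain $G(h)$. Follow a path realizing $d(a)$ up to its first site $u\in S_0$. Lemma 1(a) gives $c(a,u)\le d(a)$. By Lemma 2, a self-avoiding chain of arrows of altitudes at most $G(h)$ leads from $u$ to $a$.

Each of these arrows costs at most $3B$, so it increases the depth by at most $3B/\mu$. Since $w\mu/(3B)=L^8/3$, the chain contains $L+1$ consecutive sites in the band. For an arrow $v\to v'$ between two of them,

$$T(v,v')-\eta\le c(v,v')\le G(h)-W(v)\le d(v)+\delta/2.$$

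These arrows are therefore links, which is a contradiction. ∎

Let $y$ be a uniformly chosen site, independent of $\xi$. Let $\xi^\varepsilon$ be the function $\xi$ with the depth of $y$ replaced by $\varepsilon$. We write $c^\varepsilon$ for its costs, and $W^\varepsilon$ for the corresponding tree function on $S^+=S\cup\{y\}$.

**Corollary 1.** $\mathrm P(x^*\text{ minimizes }W)\le\mathrm P(y\text{ minimizes }W^0)+o(1)$.

*Proof.* Assume the conclusion of Proposition 1, and assume that $x^*$ minimizes $W$. We claim that $x^*$ minimizes $W_{\tilde S}$ for every $\tilde S\supseteq S$.

Let $\phi=W(x^*)+2B$, and let $\Gamma$ be the set reached from $x^*$ by arrows of $W$-altitude at most $\phi$. By Lemma 2, these arrows strongly connect $\Gamma$, and none of them enters or leaves it. In particular $W\le\phi$ on $\Gamma$, so $\Gamma\subseteq S$.

Let $A$ be the set on which $W_{\tilde S}-W$ attains its maximum $\Delta$ over $\Gamma$. Suppose that $A\ne\Gamma$, and let $\psi\le\phi$ be the least $W$-altitude of an arrow leaving $A$. Some arrow from $\Gamma\setminus A$ to $A$ has $W$-altitude $\psi$. Its $W_{\tilde S}$-altitude is less than $\psi+\Delta$, whereas every arrow leaving $A$ has $W_{\tilde S}$-altitude at least $\psi+\Delta$. This contradicts Lemma 2. Hence $W_{\tilde S}-W$ is constant on $\Gamma$.

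For $z\in\tilde S\setminus\Gamma$, Lemma 2 applied to $\Gamma$ gives $W_{\tilde S}(z)+c(z,x^*)\ge W_{\tilde S}(x^*)+2B$. As $c(z,x^*)\le B$, the claim follows.

Take $\tilde S=\{\xi-\xi(x^*)\le t\}$. By the lack of memory of the exponential law, $(\xi-\xi(x^*),x^*)$ has the same distribution as $(\xi^0,y)$. ∎

### 5.2. An optimal tree leaves room near its root

Let $e_1,\dots,e_L$ be the unit vectors of $E$, with addition modulo 2. For a site $g$, let

$$J(g)=\{g+e_1+\dots+e_i:1\le i\le k+2\}.$$

This is an induced path. Let $R(g)$ consist of $J(g)$ and all its neighbors. Then $g\in R(g)=g+R(0)$, and $|R(g)|\le(k+2)(L+1)\le L^2$.

**Proposition 2.** *With high probability there is a site $g$, as in Lemma 5(c), with the following properties.*

(a) *If $\xi(v)\le3t$, then $v\notin R(g)$ and $T(y,v)>3\zeta$.*

(b) *There is a $y$-tree on $S^+$ whose arrows are realized by routes avoiding $R(g)$, with total $\xi^0$-cost at most $W^0(y)$. At most $L^{40}$ of these routes end at $y$, and $y$ appears only in their last populations.*

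*Proof.* Run Edmonds' procedure on $S$ for the costs $c$, without a root. This does not involve $y$. Choose an optimal route for each selected arrow. Let $H$ be the union of their supports and of $\{\xi\le3t\}$. By Lemma 3,

$$|H+R(0)|\le2^LL^{49}/\mu.$$

By Lemma 5(e) and the choice of $C$, with high probability

$$T(y,v)>3\zeta\qquad\text{for all }v\in H+R(0).\tag{7}$$

Then $y\notin H$, and $R(g)\cap H=\varnothing$ for every $g$ in Lemma 5(c). This gives (a). We also assume Lemma 5(a), so that $\xi^0$ is tame.

Give the arrows inside $S$ the costs $c$, and the arrows $a\to y$ the costs $c^0(a,y)$. The optimal $y$-tree for these mixed costs has cost at most $W^0(y)$. Indeed, in an optimal $y$-tree for $c^0$, every route which contains $y$ can be redirected to $y$ by Lemma 1(c).

Run the procedure for the mixed costs with root $y$, in the same order as before. Each block either selects its former arrow or selects an arrow to $y$. A former block is not formed again if one of its proper sub-blocks has selected $y$, since the selected arrows then lead from all its parts to $y$. The other blocks are formed as before. Thus an optimal tree uses only former arrows and at most $D(y)$ arrows to $y$, where $D(y)$ counts the blocks which select $y$. These blocks are disjoint.

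For a block $\Gamma\ne S$ of the first run, define its *territory*

$$\Theta(\Gamma)=\{v:T(a,v)\le r_\Gamma(a)+\eta\text{ for some }a\in\Gamma\}.$$

If $\Gamma$ selects $y$, then $y\in\Theta(\Gamma)$ by (4). Put $r^-=\delta\lfloor r_\Gamma/\delta\rfloor-2\delta$. By (2) and Lemma 1(a), every site of $Z(\Gamma,r^-)$ with depth at most $\delta/\mu$ belongs to $\Gamma$. Hence (5) gives $|Z(\Gamma,r^-)|\le8L^5\mu|\Gamma|$. Four applications of (6) give

$$|\Theta(\Gamma)|\le128L^{17}\mu|\Gamma|.$$

For $0\le j\le L$, consider the maximal blocks among those, other than $S$, whose size lies in $[2^j,2^{j+1})$. They are disjoint, and none contains two disjoint blocks of the same size class. Since territories increase with the block, summing over the sites $y$ under consideration gives

$$\sum_yD(y)\le2^L+128(L+1)L^{17}\mu|S|\le2^LL^{39}.$$

So $D(y)\le L^{40}$ with high probability.

By Lemma 1(c), optimal routes to $y$ can be chosen so that $y$ appears only at their end. Together they cover at most $L^{40}M=L^{66}$ sites, so they meet $R(g)$ for at most $L^{68}$ sites $g$. Lemma 5(c) provides a remaining $g$. ∎

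We call $(\xi,y,g)$ *regular* if $\xi$ is tame, parts (a), (b), and (d) of Lemma 5 hold, and $g$ is as in Proposition 2.

### 5.3. Moving the depth of the root

**Lemma 6.** *If $(\xi,y,g)$ is regular and $0\le\varepsilon\le t$, then*

$$W^0(z)\le W^\varepsilon(z)+L^{48}\mu\varepsilon\qquad\text{for all }z\in S^+.$$

*Proof.* See Appendix B.

## 6. The trap

This section is deterministic. Fix a regular triple, and write $J=J(g)$ and $R=R(g)$. Let $s=g+e_1$ and $y'$ be the two ends of $J$. The $k$ sites between them form the *corridor*. The sites of $R\setminus J$ are the *walls*, and the wall $g$ is the *gate*. The only neighbor of $g$ in $J$ is $s$. The path from $y$ to $g$ in Lemma 5(c) meets $R$ only at $g$, because every other site of $R$ differs from $g$ in one of the first $k+2$ coordinates.

### 6.1. The new depths

Let $\varepsilon_0=L^{-53}\mu^{-2}$. Let $\xi'$ be any function which agrees with $\xi$ outside $R\cup\{y\}$ and satisfies the following conditions:

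- $\varepsilon=\xi'(y)$ and $\varepsilon'=\xi'(y')$ lie in $[0,\varepsilon_0]$;
- $\sigma=\xi'(s)$ lies in $[\delta/\mu,2\delta/\mu]$;
- the depths in the corridor lie in $[\delta,2\delta]$;
- $\xi'(g)$ lies in $[\kappa,1.1\kappa]$;
- $\xi'=\xi+2\kappa$ on the other walls.

Let $Q$ be the sum of the depths in the corridor. The function $\xi'$ is tame, and its stones are the sites of $S^+\cup\{s,y'\}$. We write $c'$ and $T'$ for its costs and distances, and $W'$ for the tree function on its stones.

### 6.2. The trap gives no shortcut

**Lemma 7.** *For $a,b\in S^+$ and $j\in\{s,y'\}$,*

$$c^\varepsilon(a,b)\le c'(a,b),\qquad c^\varepsilon(a,y)\le c'(a,j)-0.9\kappa,\qquad c^\varepsilon(y,b)\le c'(j,b)-0.9\kappa.$$

*Proof.* Let $\Sigma$ be the support of an optimal $\xi'$-route from $a$ to $b$. If it avoids $R$, the route has the same cost for $\xi^\varepsilon$. Otherwise $\Sigma$ contains a wall.

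In that case, take a path from $a$ to $b$ in $\Sigma$. If it visits $R$, use Lemma 5(d) to join the site preceding its first visit to the site following its last visit. After erasing loops, we have a path of $\xi^\varepsilon$-weight at most $\xi'(\Sigma)-\kappa+\rho$, whose least depth is at least $\min_\Sigma\xi'$. Lemma 1(a) and (4) give

$$c^\varepsilon(a,b)\le c'(a,b)+\eta-\kappa+\rho.$$

For the second inequality, follow a path from $a$ in the support of an optimal route to $j$. Stop just before $R$, and continue to $y$ by Lemma 5(d). This gives $c^\varepsilon(a,y)\le c'(a,j)+\eta-\kappa+\rho+\mu\varepsilon$.

The third inequality is obtained in the reverse direction. Here (4) gives $c'(j,b)\ge\xi'(\Sigma)-\eta+\mu(\xi'(b)-\sigma)$, and so $c^\varepsilon(y,b)\le c'(j,b)+\eta-\kappa+\rho+\mu\sigma$. ∎

### 6.3. The trap is easier to enter than to leave

Set $K=c'(y',s)+c'(s,y)$.

**Lemma 8.** *We have $K\le1.3\kappa$ and*

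$$c'(y,s)+c'(s,y')\le K-\tfrac12k\sigma+2\mu\varepsilon_0.\tag{8}$$

*In a $z$-tree on $S^+\cup\{s,y'\}$ with $z\in S^+$, the arrows from $s$ and $y'$ together cost at least $K$.*

*Proof.* Let $T_0=T'(s,y)$. Then $T_0\le\xi'(g)+\zeta\le1.2\kappa$. We first prove the following fact.

$(*)$ If a path from $s$ to a site $b\notin J$ with $\xi'(b)\le3t$ has weight at most $T_0+\zeta$, then $b=y$ and the path has at most $k/2$ interior sites.

Such a path contains no wall other than $g$. So it passes from $s$ to $g$ and then stays outside $R$, and its part from $g$ to $b$ has weight at most $2\zeta$. If $b\ne y$, this gives $T(y,b)\le3\zeta$, contrary to Proposition 2(a). If $b=y$, Lemma 5(b) bounds the length. This proves $(*)$.

By $(*)$, the path realizing $T_0$ has no interior stone. Lemma 1(a), applied to this path and to $J$, gives

$$c'(s,y)\le T_0,\quad c'(y,s)\le T_0+\mu\sigma,\quad c'(s,y')\le Q-k\sigma,\quad c'(y',s)\le Q+\mu\sigma.\tag{9}$$

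In particular, $K\le Q+T_0+\mu\sigma\le1.3\kappa$.

An optimal route from $s$ to $y$ has $\xi'(\Sigma)\le T_0+\eta$. By $(*)$, the only sites of depth at most $3t$ which it can contain are $s$, $y$, and $y'$. Its levels are at most $3t$, and hence at most $\sigma$. Its support contains a path from $s$ to $y$, which has weight at least $T_0$ and at most $k/2$ interior sites. Lemma 1(b) gives

$$c'(s,y)\ge T_0-k\sigma/2.\tag{10}$$

An optimal route from $y'$ to $s$ is too cheap to contain a wall. Thus every site of the corridor appears before $s$ does. During that time the level equals $\varepsilon'$, since it is at most $3t$. By (1),

$$c'(y',s)\ge Q-k\varepsilon'+\mu(\sigma-\varepsilon').\tag{11}$$

Inequalities (9)–(11) imply (8).

For the last assertion, (4) and $(*)$ show that $c'(s,b)\ge c'(s,y)$ for all $b\in S^+$. A path from $y'$ to $S^+$ contains either a wall other than $g$, or the corridor and $s$. Hence $c'(y',b)\ge Q+T_0-\eta$. Similarly, $c'(s,y')\ge Q-\eta$. The sites $s$ and $y'$ cannot point to each other, so there are three cases.

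- If $y'\to s$, the two arrows cost at least $K$.
- If $s\to y'$, they cost at least $2Q+T_0-2\eta$. This exceeds $K$, because $Q\ge k\delta$ and $\mu\sigma\le2\delta$.
- If both point to $S^+$, they cost at least $2(\kappa-\eta)>K$. ∎

### 6.4. The trap wins

**Proposition 3.** *If $y$ minimizes $W^0$, then every minimizer of $W'$ belongs to $\{s,y'\}$.*

*Proof.* Take the tree of Proposition 2(b). Under $\xi'$, only the routes ending at $y$ change cost, each by at most $\mu\varepsilon_0$. Adding the arrows $y\to s$ and $s\to y'$ and using (8), we obtain

$$W'(y')\le W^0(y)+K-\tfrac12k\sigma+(L^{40}+2)\mu\varepsilon_0.\tag{12}$$

We next show that

$$W'(z)\ge W^\varepsilon(z)+K\qquad\text{for all }z\in S^+.\tag{13}$$

Take an optimal $z$-tree for $c'$. Delete the arrows from $s$ and $y'$. Redirect to $y$ every arrow from $S$ to $\{s,y'\}$.

If the original chain from $y$ to $z$ avoids $\{s,y'\}$, the result is a $z$-tree on $S^+$. By Lemmas 7 and 8, its $c^\varepsilon$-cost is at most $W'(z)-K$.

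Otherwise, let $j\to b$ be the last arrow of that chain which leaves $\{s,y'\}$, and replace the arrow from $y$ by $y\to b$. Again we obtain a $z$-tree on $S^+$. By Lemma 7, we have saved at least $0.9\kappa$ on an arrow entering $\{s,y'\}$, and at least $0.9\kappa$ on $j\to b$. Since $K\le1.3\kappa$, this proves (13).

Finally, (12), (13), Lemma 6, and the assumption $W^0(z)\ge W^0(y)$ give

$$W'(z)-W'(y')\ge\tfrac12k\sigma-L^{49}\mu\varepsilon_0\ge\frac\delta\mu\Big(\frac k2-\frac1L\Big)>0.\qquad∎$$

## 7. Convergence away from the global maximum of $f$

We can now prove our main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\theta>0$, and let $\mu=\mu(L)$ satisfy*

$$L^C\le\mu\le2^{(1/5-\theta)L}.$$

*If the values of $f$ are independent and uniform on $(0,1)$, then with high probability*

(i) *$\bar x^*\notin\mathcal W^*$, and*

(ii) *every $\bar z\in\mathcal W^*$ satisfies $f(z)\ge\exp(-L^{20}/\mu)$.*

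*Proof.* Part (ii) follows from Proposition 1. By Corollary 1, Lemma 5, and Proposition 2,

$$\mathrm P(\bar x^*\in\mathcal W^*)\le o(1)+2^{-L}\sum_{y,g}\mathrm P(\mathcal A_{y,g}),$$

where $\mathcal A_{y,g}$ is the event that $(\xi,y,g)$ is regular and $y$ minimizes $W^0$. By Lemma 5(b), at most $(L+1)^k$ sites $g$ contribute for each $y$.

Let $\mathcal E_y$ be the set of depth functions for which $S$ is nonempty and all the minimizers of $W_S$ lie within distance $2k$ of $y$. A function belongs to at most $(L+1)^{2k}$ of these sets, so

$$\sum_y\mathrm P(\xi\in\mathcal E_y)\le(L+1)^{2k}.\tag{14}$$

Fix $y$ and $g$ with $y\notin R(g)$, and construct $\xi'$ from $\xi$ as in Subsection 6.1. On $J\cup\{g,y\}$, draw the new depths independently from the exponential law conditioned on the prescribed intervals. By Proposition 3, $\xi'\in\mathcal E_y$ on $\mathcal A_{y,g}$.

The product of the probabilities of the prescribed intervals is $\mu^{-5}\exp(-O(\ln^3L))$. Here $y$ and $y'$ each contribute $\mu^{-2}$, and $s$ contributes $\mu^{-1}$. Translating an exponential variable by $2\kappa$ multiplies its density by at most $e^{2\kappa}$. Since $\kappa|R|=O(L^{5/6}\ln^2L)$, the density of the law of $\xi'$ with respect to that of $\xi$ is at most $\mu^5e^{o(L)}$. Thus

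$$\mathrm P(\mathcal A_{y,g})\le\mathrm P(\xi'\in\mathcal E_y)\le\mu^5e^{o(L)}\,\mathrm P(\xi\in\mathcal E_y).$$

Summing and using (14), we find that

$$\mathrm P(\bar x^*\in\mathcal W^*)\le o(1)+\mu^52^{-L}e^{o(L)}\to0.\qquad∎$$

For a function satisfying (i), every schedule covered by Theorem 1 gives $\mathrm P(x^*\in[X_n])\to0$. This holds even if the initial population is $\bar x^*$.

## 8. The case of very large $\mu$

For very large populations the defect of reversibility, summed over all the relevant arrows, is smaller than the advantage of the maximum.

**Theorem 3.** *Let the values of $f$ be independent and uniform on $(0,1)$. With high probability, all $\mu\ge L^52^{2L/3}$ succeed. Consequently, for every $\theta>0$, with high probability*

$$2^{(1/5-\theta)L}\le\mu^*\le\lceil L^52^{2L/3}\rceil.$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, normalize $\xi(x^*)=0$. The other depths are again independent and exponential. With high probability $\xi$ is tame, $T\le B$, and

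$$|\{v\ne x^*:\xi(v)\le h\}|\le L2^Lh\qquad\text{for all }h>0.\tag{15}$$

Here we use Daniels' theorem [5]: the empirical distribution function $F$ of independent uniform variables satisfies $F(u)\le Lu$ for all $u$ with probability $1-1/L$. None of these events depends on $\mu$.

Let $\mu\ge L^52^{2L/3}$, and suppose that $z\ne x^*$ minimizes $W$. Consider the chain from $x^*$ to $z$ in an optimal $z$-tree. Each of its arrows costs at most $B$. Otherwise, deleting that arrow and adding $z\to x^*$ would give a cheaper tree with another root.

Let $u\to v$ be an arrow of the chain with $\xi(u)\le3B/\mu$. Its optimal route has levels at most $4B/\mu$ and, by (3), at most $2L^7$ sites. Parts (a) and (b) of Lemma 1 give

$$c(v,u)\le c(u,v)-\mu(\xi(v)-\xi(u))+8L^9/\mu.$$

Let $b$ be the first site of the chain with depth greater than $3B/\mu$, or $b=z$ if there is none. Reverse the arrows between $x^*$ and $b$. By (15), this changes the cost by at most $-\mu\xi(b)+\Delta$, where

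$$\Delta=\Big(1+\frac{3L^32^L}\mu\Big)\frac{8L^9}\mu<\min\Big(B,\frac\mu{L2^L}\Big).$$

If $b=z$, we obtain an $x^*$-tree. It is cheaper than the original tree, since (15) gives $\xi(z)\ge1/(L2^L)$.

If $b\ne z$, we also delete the former arrow from $b$ and add $z\to x^*$. The resulting $x^*$-tree costs at most $W(z)-3B+\Delta+B<W(z)$.

Both cases contradict the choice of $z$. ∎

## 9. Conclusion

For a uniformly random fitness function, the critical population size of the algorithm of Rigal and Truffet is exponential in the string length with high probability (see Theorem 3). Convergence for $\mu=1$ therefore gives no guarantee for larger populations, even on typical functions.

Two questions remain. The first concerns $2\le\mu<L^C$, where our estimates do not guarantee room for the walls. The second is the value of the exponent between $1/5$ and $2/3$, for which we have only a heuristic. There are about $N=2^L/\mu$ stones. In a mean-field minimum spanning tree, distances have order $N^{1/3}$ [1]. Defects of order $1/\mu$ with random signs would then add up to $N^{1/6}/\mu$, to be compared with the advantage $\mu2^{-L}$ of the maximum. This suggests the conjecture $\mu^*=2^{(7/13+o(1))L}$.

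## Appendix A. Proof of Lemma 5

Part (a) fails with probability at most $2\delta L^2$.

The expected number of paths from $y$ with $n+1$ edges and weight at most $3\zeta$ is at most $L(3L\zeta)^n/n!$. This tends to 0 for $n=k/4$, which proves (b).

For (c) and (e), consider the growing set

$$\mathcal B_r=\{y\}\cup\{v:T(y,v)+\xi(v)\le r\}.$$

By the lack of memory, each outside neighbor of $\mathcal B_r$ joins it at rate 1.

When $|\mathcal B_r|=j$, the total rate is at most $Lj$. Comparison with a Yule process, as in [7] and [14], shows that $|\mathcal B_r|$ is dominated by a geometric variable with mean $e^{Lr}$. Hence $|\mathcal B_{3\zeta}|\le L^{3A_0+2}$, except with probability at most $e^{1-L^2}$. A site $u$ with $T(y,u)\le3\zeta$ lies in $\mathcal B_{3\zeta}$ or is adjacent to it. A union bound over all centers gives (e).

Harper's theorem [10] states that, among sets of a given size, initial segments of the simplicial order have the fewest outside neighbors. Such a segment with $j\le L^{70}$ sites lies in a Hamming ball of radius 71. Counting upward edges, it has at least $(L-71)j/72-j\ge Lj/80$ outside neighbors. So the time needed to add $L^{70}$ sites is dominated by a sum of independent exponential variables with rates $Lj/80$. This sum has mean $O(\ln L/L)$ and variance $O(L^{-2})$. For a suitable $A_0$, it is at most $\zeta$ with high probability.

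On this event and that of (b), the optimal paths to these $L^{70}$ sites have at most $k/4$ edges. By symmetry of the coordinates, the expected proportion of them which change one of the first $k+2$ coordinates is at most $k^2/L$. Markov's inequality gives (c).

For (d), call a site *usable* if it differs from $y$ and its depth lies in $(2\delta,L^{-1/4}]$. Two sites at distance 1 or 2 are joined by at least $L-3$ paths with disjoint interiors avoiding $y$, each having two or three interior sites. To obtain them, flip a spare coordinate, make the required flips, and flip the spare coordinate back. The probability that none has a usable interior is at most $\exp(-L^{1/4}/2)$. There are $\exp(O(\ln^3L))$ pairs within distance $2k+2$ of $y$. So with high probability all such pairs have a usable connection.

Now join two given sites by a path $u_0,\dots,u_n$ inside the ball of radius $2k$, with $n\le4k$. Replace each edge by a usable connection. At each intermediate $u_i$, the two adjoining usable sites coincide or are at distance 2, so we can bypass $u_i$ by another usable connection. After erasing loops, the weight is at most $20kL^{-1/4}\le\rho$. ∎

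## Appendix B. Proof of Lemma 6

We first bound the change in the cost of one route, and then the number of routes affected. Both $\xi^0$ and $\xi^\varepsilon$ are tame, by Lemma 5(a).

*Step 1.* We claim that, for $a\in S^+$ and $b\in S$,

$$c^0(a,b)\le c^\varepsilon(a,b)+2L^{24}\mu\varepsilon.\tag{16}$$

Let $X_0,X_1,\dots$ be an optimal $\xi^\varepsilon$-route, and consider the maximal time intervals on which $y$ is present. Unless it starts at time 0, such an interval is preceded by a population containing a heavy neighbor of $y$, which contributes at least $\delta$ to the cost. So there are at most $1+2L^{23}\le L^{24}$ intervals. We shorten each interval $[i,j]$ as follows.

Give each individual of $X_{i+1},\dots,X_{j+1}$ a parent in the preceding population. Take a parent at the same site if there is one, and otherwise take the neighbor assigned to that site. Choose one individual at each site of $X_{j+1}$. Their ancestors at times $i,\dots,j$ form a forest with at most $M$ individuals at each time, and at most $2M$ unbranched pieces.

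In each piece keep the initial site, the final site, and the duration. Erase the loops before and after a visit to its site of least depth, and spend the time saved waiting at that site. Each piece now has at most $2M$ moves, and the sum of $(\xi^\varepsilon-\varepsilon)^+$ over the forest has not increased.

Delete every generation, except the first, in which no line moves or branches. At most $6M^2$ generations remain. Complete each of them with copies of $y$, which is possible since $M<\mu$. All the transitions are admissible, including the first one, whose target uses only sites of $[X_i]$, and the last one, which leads to $X_{j+1}$.

The original levels on $[i,j]$ were at most $\varepsilon$. So the original transitions into these populations cost at least the sum of $(\xi^\varepsilon-\varepsilon)^+$ over the forest. The new levels are 0 for $\xi^0$, and the new transitions cost at most this sum plus $6M^3\varepsilon$. The transition into $X_{j+1}$ costs at most $\mu\varepsilon$ more than before. Since $6M^3\le\mu$, this proves (16).

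*Step 2.* We claim that, if $a,b\in S$ and an optimal $\xi^\varepsilon$-route from $a$ to $b$ contains $y$, then

$$c^0(a,y)\le c^\varepsilon(a,b)-\delta.\tag{17}$$

Let $\gamma$ be a path from $a$ to $b$ in the support $\Sigma$. Lemma 1(a) and (4) give $\xi^\varepsilon(\Sigma\setminus\gamma)\le\eta$. Thus $\gamma$ contains every heavy site of $\Sigma$, and in particular a neighbor of $y$. Let $v$ be the first such neighbor. It is heavy, so $v\ne b$.

After $v$, the path visits another site at distance 1 or 2 from $y$, and this site is heavy too. Following $\gamma$ up to $v$ and then passing to $y$ therefore gives a path of weight at most $\xi^\varepsilon(\Sigma)-2\delta$. Now (17) follows from Lemma 1(a) and (4).

*Step 3.* Take an optimal $z$-tree for $c^\varepsilon$, with optimal routes. The routes which avoid $y$ keep their cost under $\xi^0$. If a route contains $y$ and its arrow is not on the chain from $y$ to $z$, redirect that arrow to $y$. By Lemma 1(c), this does not increase the cost. If $z=y$, we are done.

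Otherwise, let $n$ be the number of arrows on the chain, other than the first, whose routes contain $y$.

If $n\ge2L^{23}$, redirect all of them to $y$ and replace the arrow from $y$ by $y\to z$. By (17) this saves $n\delta\ge2L^{20}$, which pays for the new arrow.

If $n<2L^{23}$, keep the chain and apply (16) to these $n$ arrows and to the first one. The cost increases by at most $L^{48}\mu\varepsilon$. ∎

## References

[1] Addario-Berry, L., Broutin, N. and Reed, B. (2009). Critical random graphs and the structure of a minimum spanning tree. *Random Structures Algorithms* **35,** 323–347.

[2] Brotto, T., Bunin, G. and Kurchan, J. (2016). A model with Darwinian dynamics on a rugged landscape. arXiv:1610.04694.

[3] Cerf, R. (1996). The dynamics of mutation-selection algorithms with large population sizes. *Ann. Inst. H. Poincaré* **32,** 455–508.

[4] Cerf, R. (1998). Asymptotic convergence of genetic algorithms. *Adv. Appl. Prob.* **30,** 521–550.

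[5] Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. London A* **183,** 405–435.

[6] Edmonds, J. (1967). Optimum branchings. *J. Res. Nat. Bur. Standards* **71B,** 233–240.

[7] Fill, J. A. and Pemantle, R. (1993). Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Ann. Appl. Prob.* **3,** 593–629.

[8] François, O. (2002). Global optimization with exploration/selection algorithms and simulated annealing. *Ann. Appl. Prob.* **12,** 248–271.

[9] Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer, New York.

[10] Harper, L. H. (1966). Optimal numberings and isoperimetric problems on graphs. *J. Combinatorial Theory* **1,** 385–393.

[11] Iwasa, Y., Michor, F. and Nowak, M. A. (2004). Stochastic tunnels in evolutionary dynamics. *Genetics* **166,** 1571–1579.

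[12] Kingman, J. F. C. (1978). A simple model for the balance between selection and mutation. *J. Appl. Prob.* **15,** 1–12.

[13] Maes, C. and Netočný, K. (2012). Heat bounds and the blowtorch theorem. arXiv:1207.1122.

[14] Martinsson, A. (2015). Accessibility percolation and first-passage site percolation on the unoriented binary hypercube. arXiv:1501.02206.

[15] Rigal, L. and Truffet, L. (2007). A new genetic algorithm specifically based on mutation and selection. *Adv. Appl. Prob.* **39,** 141–161.

[16] Rothblum, U. G., Schneider, H. and Schneider, M. H. (1992). Characterizations of max-balanced flows. *Discrete Appl. Math.* **39,** 241–261.

[17] Rozen, K. (2008). A 'dual'-improved shortcut to the long run. Cowles Foundation Discussion Paper 1643, Yale University.

[18] Trouvé, A. (1996). Cycle decompositions and simulated annealing. *SIAM J. Control Optimization* **34,** 966–986.
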